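# Compressive Blind Deconvolution in Random Mask Imaging: Near-Optimal Recovery of Spread, Sparse Images with Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-dimensional image with $L$ pixels is modulated by $K$ known random masks, blurred by an unknown bandpass kernel, and sampled by $N$ sensors. Earlier guarantees for this blind problem need $KN\gtrsim L$ measurements. Bahmani and Romberg asked whether sparsity of the image can be exploited efficiently, even though the lifted matrix is then simultaneously sparse and of low rank.

We show that it can, for images that are *spread* and have *contrast*. Spread means that no resolution cell carries much more than its share of the energy. Contrast means that two independent low-frequency Fourier coefficients of the intensity are bounded away from zero; a dark frame of fixed relative width suffices. Suppose that such an image is $s$-sparse in a Fourier-like basis, or has $O(s/N)$ nonzero pixels or Haar coefficients per cell. Then, with high probability, a polynomial-time algorithm recovers the image and the kernel from $O(s\log^4L+N\log L)$ measurements. The kernel need only be nonzero throughout its passband. Image recovery is stable under approximate sparsity, and under white noise that is no stronger than the signal at any passband frequency.

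Contrast appears to be essential. For Gaussian masks and $L\gtrsim Ns^2$, we give spread images without contrast for which low-degree polynomial tests need about $s\sqrt N$ measurements.

**Keywords.** blind deconvolution, coded mask imaging, compressive sensing, phase synchronization, low-degree polynomials

## 1. Introduction

A coded imaging system can produce a fine image from a coarse sensor, provided that its optics are known. If they are not, the image and the blur must be found together. Bahmani and Romberg [1] proved that nuclear norm minimization does this for random masks and a bandpass blur. They use at least $L/N$ masks, so the number of measurements is at least the number of pixels.

The main purpose of such systems, however, is to take fewer measurements than there are pixels. The paper [1] closes by proposing the case of images that are sparse in a wavelet or Fourier basis. The lifted unknown then has two structures at once, and the standard convex relaxations cannot exploit both [2]. The authors of [1] expected that the particular form of their measurements would nevertheless permit efficient recovery.

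### 1.1. Contributions

We confirm this expectation for spread two-dimensional images with contrast.

The difficulty lies in the $N$ unknown phases of the blur. The same mask produces the measurements at every frequency, so nearby frequencies are correlated when the intensity of the image is not uniform. These correlations reveal differences of the unknown phases. On a two-dimensional grid of frequencies, the differences can be integrated with only a logarithmic loss. For spread images with contrast, $O(\log L)$ masks therefore give a constant fraction of the phases to constant accuracy, up to a linear term (Theorem 1). This holds at every subsampling rate and does not use sparsity.

Our main result, Theorem 2, uses this estimate to start a sparse power iteration. For the two sparsity models of Section 2, it recovers such images from $O(s\log^4L+N\log L)$ measurements. Up to logarithms, this is the number of unknown parameters. No coefficient of the image has to dominate, and the phases of the blur are arbitrary. The contrast assumption can be dropped if some masks are switched off on part of the field (Corollary 3).

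For unmodified Gaussian masks and $L\gtrsim Ns^2$, Theorem 4 shows that the absence of contrast can cost low-degree polynomials a factor of about $\sqrt N$. This is evidence of computational hardness in a restricted model, not a lower bound for all efficient algorithms.

### 1.2. Related work

Blind deconvolution with random masks was studied by convex lifting in [1, 3]. Ling and Strohmer [4] solve it by least squares when $KN\gtrsim L\log^2L$. Compressive recovery with a *known* blur is treated in [5].

The near-optimal guarantees that we know for sparse bilinear problems need further information. Lee, Li, Junge and Bresler [6] assume a few dominant coefficients. Aghasi, Ahmed, Hand and Joshi [7] assume known signs.

The closest algorithmic work is by Li, Lee and Bresler [8], who apply the truncated power method of [9] to a Gaussian calibration model. Their iteration needs a near-optimal number of sensors when it starts near the solution, but their initialization needs about $s^2$ sensors. Our last stage is an iteration of the same kind. What is new is an initialization without the quadratic cost, together with an analysis for the dependent measurements that masks produce.

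The idea of our first stage is classical. Paulraj and Kailath [10] calibrate arrays from the Toeplitz structure of a covariance matrix. Eldar, Liao and Tang [11] analyze this approach for linear arrays under a one-dimensional contrast condition, with an error bound that grows polynomially in the number of sensors. Related correlations are used in speckle imaging [12] and in microscopy with random illumination [13]. For independent errors, the logarithmic error growth of planar least-squares phase integration is known from wavefront sensing [14]. We prove a nonasymptotic version for the dependent, nonlinear errors that arise here.

Theorem 4 adapts the standard low-degree calculation for spiked models [15].

### 1.3. Notation

Images are indexed by $\mathbb Z_n^2$, and $L=n^2$. We write $\langle u,v\rangle=u^*v$ and $\widehat v(l)=\sum_jv_je^{-2\pi\mathrm i\,l\cdot j/n}$. The matrix $F_\Omega$ maps $v$ to $(\widehat v(l))_{l\in\Omega}$. The diagonal matrix with diagonal $v$ is $D_v$, and $\odot$ is the entrywise product. Unmarked norms are Euclidean norms of vectors and operator norms of matrices. We write $\operatorname{avg}_l$ for $N^{-1}\sum_{l\in\Omega}$.

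The letters $C,c$ denote positive absolute constants, and $C_\beta$ depends only on a parameter $\beta\ge1$. Their values may change from line to line.

## 2. Problem setup

Let $M=2m+1\le n$, $N=M^2$, and $\Omega=\{-m,\dots,m\}^2$. The spectrum $\widehat h$ of the kernel vanishes outside $\Omega$ and is nonzero at every point of $\Omega$. Its phases are $\theta_l=\widehat h(l)/|\widehat h(l)|$. The image $x\in\mathbb C^L$ is fixed and scaled so that $\|x\|=1$. The masks $\phi_1,\dots,\phi_K$ have independent entries, which are either all Rademacher or all standard normal. We take $K$ even.

As in [1], uniform samples of a bandpass image determine its spectrum. We therefore take the measurements to be
$$
Y_k(l)=\widehat h(l)\,\widehat{\phi_k\odot x}(l)+\sigma L^{-1/2}\,\widehat{W_k}(l),\qquad l\in\Omega,\quad 1\le k\le K. \tag{1}
$$
Here the $W_k\in\mathbb R^L$ are independent standard normal vectors, independent of the masks. When $M$ divides $n$, white noise on a uniform $M\times M$ sensor array has exactly this form. We set
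$$
\sigma_*=\sigma/\min_{l\in\Omega}|\widehat h(l)| .
$$

**Sparsity.** Partition $\mathbb Z_n$ into intervals with between $n/(2M)$ and $2n/M$ elements. A product of two such intervals is a *cell*. There are between $N/4$ and $4N$ cells. We fix an orthonormal basis of $\mathbb C^L$ and one of two models.

- *Local model.* Each basis vector is supported in one cell. A sparse image has at most $r$ nonzero coefficients per cell, and $s$ is $r$ times the number of cells. Examples are pixels, block cosine bases, and Haar wavelets on dyadic cells. In the Haar case, the coefficients at scales coarser than a cell are unrestricted.
- *Global model.* The entries of the basis vectors have modulus at most $2/\sqrt L$. A sparse image has at most $s$ nonzero coefficients. Examples are the Fourier, cosine and Hadamard bases.

Let $\Sigma_1$ be the set of sparse images. Define $\Sigma_j$ in the same way, with $jr$ or $js$ in place of $r$ or $s$. Let $H(z)$ be a nearest point to $z$ in $\Sigma_1$. It is computed by keeping the largest coefficients.

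**Spread.** Define
$$
\nu=\|F_\Omega D_x\|^2 .
$$
The rows and columns of $F_\Omega D_x$ show that $\nu\ge1$ and $\nu\ge N\|x\|_\infty^2$. By Lemma 6, $\nu$ is at most a constant times the ratio of the largest cell energy to the average cell energy. We call $x$ spread if $\nu=O(1)$. The energy inside a cell may sit on a single pixel.

**Contrast.** Let $\rho=|x|^2$ entrywise, and fix an integer $q$ with $1\le q\le m/2$. Define
$$
\kappa=\max_{t_1,t_2}\ \min\{|\widehat\rho(t_1)|,\ |\widehat\rho(t_2)|\}, \tag{2}
$$
where the maximum is over linearly independent $t_1,t_2\in\{-q,\dots,q\}^2$. Note that $\kappa\le1$. We say that $x$ has contrast if $q$ and $1/\kappa$ are $O(1)$.

*Remark 1.* Every image with a dark frame has contrast. Suppose that $x$ vanishes on a horizontal and a vertical strip, each at least $\eta n$ pixels wide. Take $q=\lceil2/\eta^2\rceil$, assuming $m\ge2q$. Center the Fejér kernel $\sum_{|b|<q}(1-|b|/q)e^{2\pi\mathrm ibu}$ on one strip. On the support of $\rho$ it is at most $1/(q\eta^2)\le1/2$. Summing it against $\rho$ gives
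$$
1-(q-1)\max_{1\le b<q}|\widehat\rho(b,0)|\le\tfrac12 .
$$
The other strip gives the same bound in the other coordinate. Hence $\kappa\ge1/(2q)$.

## 3. Main results

### 3.1. Estimating the phases of the blur without an image model

Fix a pair $t_1,t_2$ as in (2), and let $m'=\lfloor m/(2q)\rfloor$. For $a\in\{-m',\dots,m'\}^2$, put $l(a)=a_1t_1+a_2t_2$. These frequencies form a set $\Lambda\subseteq\Omega$ of size
$$
N'=(2m'+1)^2\ge N/(36q^2).
$$
We regard $\Lambda$ as a square grid with directed edges $(l,l+t_1)$ and $(l,l+t_2)$. Let $\nabla$ map a function on the grid to its differences along the edges, and let $\nabla^+$ be the pseudoinverse of $\nabla$.

Combine the measurements in pairs:
$$
G_l=\big(Y_k(l)+\mathrm i\,Y_{k+K/2}(l)\big)_{k\le K/2}.
$$
For each edge $e=(l,l')$, choose a real number $\psi_e\equiv\arg\langle G_l,G_{l'}\rangle\pmod{2\pi}$, in such a way that the oriented sum around every unit square lies in $(-\pi,\pi]$. This is always possible. Fix the values on the bottom row and on all vertical edges, and then proceed upward row by row. The phase estimate is
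$$
\widetilde\vartheta=\nabla^+\psi. \tag{3}
$$

**Theorem 1.** *Suppose that $\kappa>0$, that $t_1,t_2$ attain the maximum in (2), that $\sigma_*\le1$, and that $K\ge C_\beta\kappa^{-2}\log L$. With probability at least $1-L^{-\beta}$, there are $\tau\in\mathbb R^2$ and $\alpha\in\mathbb R$ such that*
$$
\Big(\frac1{N'}\sum_a\big|e^{\mathrm i(\widetilde\vartheta_a+\tau\cdot a)}-e^{\mathrm i\alpha}\theta_{l(a)}\big|^2\Big)^{1/2}
\le C_\beta\,\kappa^{-3}\sqrt{\frac{\nu\log L}{K}} .
$$

The estimate (3) does not use the values of the masks. The unknown $\tau$ corresponds to a translation of the image.

*Remark 2.* The argument needs two dimensions. On a square grid, $\|\nabla^+\|_F^2/N'$ has order $\log N'$. On a path it has order $N'$.

### 3.2. Blind deconvolution of sparse images

For $l\in\Omega$, write $Y(l)=(Y_k(l))_{k\le K}$ and define
$$
A_lz=K^{-1/2}\big(\widehat{\phi_k\odot z}(l)\big)_{k\le K},\qquad
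U_l=\frac{Y(l)}{\|Y(l)\|},\qquad
Q=\operatorname{avg}_l\,A_l^*(I-U_lU_l^*)A_l .
$$
Without noise, $Qx=0$ for every kernel. In the compressive regime $Q$ has a large null space, in which we must find a sparse vector. The algorithm has three steps.

1. **Candidates.** Compute (3) for every pair $t_1,t_2$ allowed in (2). For every $\tau\in\frac{2\pi}{200m'}\{1,\dots,200m'\}^2$, form the candidate $\omega_{l(a)}=e^{\mathrm i(\widetilde\vartheta_a+\tau\cdot a)}$ on the corresponding set $\Lambda$.
2. **Selection.** For each candidate, compute $b_\omega=\frac1{N'}\sum_{l\in\Lambda}\overline{\omega_l}\,A_l^*U_l$. Choose the candidate that maximizes $\|H(b_\omega)\|$, and set $z^{(0)}=H(b_\omega)/\|H(b_\omega)\|$.
3. **Iteration.** Let $z^{(i+1)}$ be $H(z^{(i)}-Qz^{(i)})$ scaled to unit norm.

There are $O(q^2N)$ candidates. Each vector $b_\omega$ and each iteration costs $O(K)$ Fourier transforms and one evaluation of $H$. The algorithm does not need to know $\sigma$, $\nu$ or $\kappa$.

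**Theorem 2.** *Consider either sparsity model. Suppose that $\kappa>0$, $\sigma_*\le1$, $\|x-H(x)\|\le c$, and*
$$
KN\ \ge\ C_\beta\Big(q^2s\log^4L+(q^2+\nu\kappa^{-6})\,N\log L\Big). \tag{4}
$$
*With probability at least $1-L^{-\beta}$, every iterate satisfies*
$$
\min_{\alpha\in\mathbb R}\|z^{(i)}-e^{\mathrm i\alpha}x\|
\le2^{-i}+C\|x-H(x)\|+C_\beta\,\sigma_*\sqrt{\frac{s\log^4L+N\log L}{KN}} . \tag{5}
$$
*If $\sigma=0$ and $x\in\Sigma_1$, the error tends to zero geometrically. In that case the conclusion holds simultaneously for all kernels allowed in Section 2. Moreover, $A_lx\ne0$ for all $l\in\Omega$, so the kernel is then obtained from $Y(l)=\sqrt K\,\widehat h(l)A_lx$.*

*Remark 3.* Consider a field of point sources inside a dark frame of fixed relative width. Let every cell inside the frame contain $r$ sources of comparable magnitude, with arbitrary positions and signs. Then $\nu$, $q$ and $1/\kappa$ are bounded, so $K=O(r\log^4L)$ masks suffice. The guarantees in [1, 4] need more than $L/N$ masks, which is the order of the number of pixels in a cell.

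*Remark 4.* If $|\widehat h|$ is constant on $\Omega$ and both the kernel and the support are known, least squares has error of order $\sigma_*\sqrt{s/(KN)}$. For $s\gtrsim N$, the noise term in (5) exceeds this only by a factor $O(\log^2L)$.

The masks themselves can supply contrast. Divide the field into a $3\times3$ array of tiles with sides at most $\lceil n/3\rceil$. In addition to the $K$ ordinary masks, use $K$ masks for each tile that are random on that tile and zero elsewhere. Run Step 1 with $q=1$ on each of these nine data sets and pool the candidates. Run Steps 2 and 3 on the ordinary data.

**Corollary 3.** *Suppose that $m\ge2$, $\sigma_*\le1/3$, $\|x-H(x)\|\le c$, and $KN\ge C_\beta(s\log^4L+\nu N\log L)$. With these $10K$ masks, the conclusions of Theorem 2 hold without any contrast assumption.*

### 3.3. Images without contrast

An exact recovery algorithm can distinguish genuine measurements from data that are independent of the masks, by checking whether its output fits the data. The next theorem limits the ability of low-degree polynomials to make this distinction.

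**Theorem 4.** *Let the masks be Gaussian, let $\sigma=0$, let $s$ be even, and suppose that $L\ge CNs^2$. There is a distribution on real pairs $(x,h)$ with the following properties.*

1. *Every image is $s$-sparse in the Fourier basis and has $\nu=1$ and $\kappa=0$. Every kernel has $|\widehat h|=1$ on $\Omega$.*
2. *Let $\mathbb P$ be the joint law of the masks and the measurements, and let $\mathbb P_0$ be the product of these two marginals. If $\Delta K\sqrt N\le s/2$, every real polynomial $f$ of degree at most $\Delta$ in the masks and the measurements satisfies*
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|\le\frac{2\Delta K\sqrt N}{s}\,\sqrt{\operatorname{Var}_{\mathbb P_0}f}.
$$

For example, take $s\asymp N$ and $L\asymp N^3$. Spread sparse images with contrast are recovered from $O(\log^4N)$ masks. For the images of Theorem 4, polynomials of polylogarithmic degree need $N^{1/2-o(1)}$ masks to separate the two laws.

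## 4. Conclusions

For spread, sparse two-dimensional images with contrast, an unknown bandpass blur can be removed in polynomial time from a nearly minimal number of measurements. The useful feature of random mask imaging is the correlation between frequencies, which models with independent sensing vectors do not have.

Our guarantees concern a fixed image and require a kernel without zeros in its passband. We have not optimized the logarithms or the dependence on $q$ and $\kappa$. It remains open whether the linear dependence on $\nu$ can be reduced, and whether Theorem 4 extends to Rademacher masks.

## Appendix A. Tools from probability theory

Besides Bernstein's inequality for subexponential variables, we use three standard results.

**Proposition A** (Poincaré and logarithmic Sobolev inequalities with tensorization; [16, Chapters 3–5]). *Let $\eta$ have independent coordinates, each Rademacher or standard normal. Let $Z(\eta)$ be Lipschitz in the normal coordinates, and let $Z^{(j)}$ be its value after the sign of $\eta_j$ is changed. Suppose that, almost surely,*
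$$
\mathcal D(Z):=\sum_{j\ \mathrm{Rademacher}}(Z-Z^{(j)})_+^2+\sum_{j\ \mathrm{normal}}(\partial_jZ)^2\le v .
$$
*Then $\operatorname{Var}Z\le Cv$, and $\mathbb P(Z>\mathbb EZ+C\sqrt{vu})\le e^{-u}$ for all $u>0$.*

In the next two propositions, $\phi$ is a Rademacher or standard normal vector, and $p\ge1$.

**Proposition B** ([17, Theorem 3.5], with Dudley's bound). *Let $\mathcal M$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d$. Put $\Gamma=\int_0^d\sqrt{\log\mathcal N(\mathcal M,\|\cdot\|,u)}\,du$, where $\mathcal N$ denotes the covering number. Then*
$$
\Big\|\sup_{B\in\mathcal M}\|B\phi\|\Big\|_{L^p}\le C(\Gamma+d_F+\sqrt p\,d),
$$
$$
\Big\|\sup_{B\in\mathcal M}\big|\|B\phi\|^2-\|B\|_F^2\big|\Big\|_{L^p}\le C\big((\Gamma+\sqrt p\,d)(\Gamma+d_F)+pd^2\big).
$$

**Proposition C** (decoupling; [18, Section 6.1], [17, Section 2]). *Let $\mathcal B$ be a bilinear map into a normed space, and let $\phi'$ be an independent copy of $\phi$. Then*
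$$
\|\mathcal B(\phi,\phi)-\mathbb E\mathcal B(\phi,\phi)\|_{L^p}\le C\|\mathcal B(\phi',\phi)\|_{L^p}.
$$

## Appendix B. Proof of the result in Section 3.1

**Proof of Theorem 1.** Put $g_l=G_l/(\sqrt K\,\widehat h(l))$. For an edge $e=(l,l')$, put $\rho_e=\widehat\rho(l'-l)$, so that $|\rho_e|\ge\kappa$. The noise is uncorrelated across distinct frequencies. Therefore
$$
\mathbb E\langle g_l,g_{l'}\rangle=\rho_e,\qquad \mathbb E\|g_l\|^2\le2 .
$$
Both random variables are averages of $K/2$ independent terms with bounded subexponential norms. By Bernstein's inequality and a union bound, with probability at least $1-L^{-\beta}/2$,
$$
|\langle g_l,g_{l'}\rangle/\rho_e-1|\le\tfrac14\ \text{ on all edges},\qquad \|g_l\|^2\le3\ \text{ at all vertices}. \tag{6}
$$

*Step 1: the unwrapping is correct.* Assume (6), and set $\xi_e=\arg(\langle g_l,g_{l'}\rangle/\rho_e)$. Then $|\xi_e|<\pi/4$. Define
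$$
\vartheta_a=\arg\theta_{l(a)}+a_1\arg\widehat\rho(t_1)+a_2\arg\widehat\rho(t_2).
$$
We have $\psi\equiv\nabla\vartheta+\xi\pmod{2\pi}$. The sum of $\psi-\nabla\vartheta-\xi$ around a unit square is a multiple of $2\pi$ with modulus less than $2\pi$, so it is zero. Hence $\psi-\nabla\vartheta-\xi$ is the gradient of a function with values in $2\pi\mathbb Z$. Since $\nabla^+\nabla$ subtracts the mean,
$$
\widetilde\vartheta\equiv\vartheta+\nabla^+\xi+\text{constant}\pmod{2\pi}.
$$
It therefore suffices to bound $\|\nabla^+\xi\|/\sqrt{N'}$.

*Step 2: a smooth version of the errors.* Fix a smooth function $\chi$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. With $\zeta=\langle g_l,g_{l'}\rangle/\rho_e$, define
$$
\Xi_e=\chi(\|g_l\|^2)\,\chi(\|g_{l'}\|^2)\,\chi(48|\zeta-1|^2)\,\arg\zeta .
$$
Under (6), $\Xi=\xi$. On the support of $\Xi_e$, both vectors have norm at most $2$. There, the first two derivatives of $\zeta$ with respect to $(g_l,g_{l'})$ have norm at most $C/\kappa$, and the third derivative vanishes. The chain rule gives
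$$
\|D^b\Xi_e\|\le C\kappa^{-b},\qquad b=1,2,3, \tag{7}
$$
everywhere, with constants independent of $K$.

*Step 3: the mean.* Suppose first that the masks are Gaussian. The pairing in the definition of $G_l$ makes all pseudo-covariances vanish, so $(g_l,g_{l'})$ is circularly symmetric Gaussian. After $g_{l'}$ is multiplied by $\overline{\rho_e}/|\rho_e|$, the covariance matrix is real. The law of the resulting pair is therefore invariant under complex conjugation. Conjugation preserves both norms and sends $\zeta$ to $\overline\zeta$, so it changes the sign of $\Xi_e$. Thus $\mathbb E\Xi_e=0$.

For Rademacher masks, replace the entries by normal variables one at a time. A unit change of entry $j$ of a mask moves each $g_l$ by $|x_j|/\sqrt K$. The first two moments agree, so Taylor's formula and (7) give
$$
|\mathbb E\Xi_e|\le C\kappa^{-3}\sum_{k,j}\frac{|x_j|^3}{K^{3/2}}\le\frac{C\kappa^{-3}\|x\|_\infty}{\sqrt K}.
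$$
There are at most $2N$ edges, and $N\|x\|_\infty^2\le\nu$. For both types of masks we obtain
$$
\|\mathbb E\Xi\|^2\le C\kappa^{-6}\nu/K. \tag{8}
$$

*Step 4: linear statistics.* For a real vector $f$ on the edges, let $Z_f=\langle f,\Xi\rangle$. Regard $Z_f$ as a smooth function of real mask and noise variables. The linear map from these variables to $(g_l)_{l\in\Lambda}$ has squared norm at most $(\nu+\sigma_*^2)/K\le2\nu/K$. Each vertex lies on at most four edges, so the map $(g_l)\mapsto\Xi$ is $C/\kappa$-Lipschitz. The squared norm of the gradient of $Z_f$ is therefore at most $C\kappa^{-2}\nu\|f\|^2/K$.

If the sign of entry $j$ of a Rademacher mask $k$ is changed, (7) gives
$$
|Z_f-Z_f^{(k,j)}|\le2|\partial_{k,j}Z_f|+C\kappa^{-2}\|f\|_1|x_j|^2/K .
$$
Square this and sum over $k$ and $j$. Using $\|f\|_1^2\le2N\|f\|^2$ and $N\sum_j|x_j|^4\le\nu$, we find that at every point
$$
\mathcal D(Z_f)\le v\|f\|^2,\qquad v=C\kappa^{-4}\nu/K. \tag{9}
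$$

*Step 5: integration over the grid.* The eigenvalues of $\nabla^*\nabla$ are
$$
4\sin^2\frac{\pi b_1}{2\sqrt{N'}}+4\sin^2\frac{\pi b_2}{2\sqrt{N'}}\ \ge\ \frac{4(b_1^2+b_2^2)}{N'},\qquad 0\le b_1,b_2<\sqrt{N'} .
$$
Hence $\|\nabla^+\|^2\le N'$ and $\|\nabla^+\|_F^2\le CN'\log N'$.

Let $Z=\|\nabla^+\Xi\|/\sqrt{N'}$. Apply Proposition A and (9) to each row of $\nabla^+$, and use (8). This gives
$$
\mathbb EZ^2\le\|\mathbb E\Xi\|^2+Cv\log N'\le C\kappa^{-6}\nu\log L/K .
$$
Next, $Z$ is the maximum of $Z_f$ over the vectors $f=(\nabla^+)^*y/\sqrt{N'}$ with $\|y\|\le1$. All these $f$ have norm at most one. At almost every point, choosing a maximizing $f$ gives $\mathcal D(Z)\le\mathcal D(Z_f)\le v$. By Proposition A,
$$
Z\le\mathbb EZ+C_\beta\sqrt{v\log L}
$$
with probability at least $1-L^{-\beta}/2$. Together with (6) and Step 1, this proves the theorem. ∎

## Appendix C. Proofs of the results in Section 3.2

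### C.1. Proof of Theorem 2

Put $\epsilon_0=\|x-H(x)\|$ and $u=H(x)/\|H(x)\|$. Then $u\in\Sigma_1$ and $\|u-x\|\le2\epsilon_0$. Write
$$
y_l=\frac{Y(l)}{\sqrt K\,\widehat h(l)}=A_lx+\sigma_lw_l,\qquad
\sigma_l=\frac{\sigma}{\widehat h(l)},\qquad
w_l=\frac{(\widehat{W_k}(l))_{k\le K}}{\sqrt{KL}} .
$$
Thus $U_l=\theta_ly_l/\|y_l\|$. The following lemma is proved in Section C.2.

**Lemma 5.** *Let $\delta=C_\beta\sqrt{(s\log^4L+N\log L)/(KN)}$, and suppose that $\delta\le1$ and $\sigma_*\le1$. With probability at least $1-L^{-\beta}/2$, every $l\in\Omega$ satisfies*
$$
\tfrac12\le\|y_l\|^2\le3,\qquad\|w_l\|\le2,\qquad\|A_l(u-x)\|\le4\epsilon_0, \tag{10}
$$
*and every $z\in\Sigma_4$ satisfies*
$$
\big|\operatorname{avg}_l\|A_lz\|^2-\|z\|^2\big|\le\delta\|z\|^2, \tag{11}
$$
$$
\operatorname{avg}_l|\langle w_l,A_lz\rangle|^2\le\delta^2\|z\|^2,\qquad
\operatorname{avg}_l|\langle y_l,A_lz\rangle-\langle x,z\rangle|^2\le\delta^2\|z\|^2. \tag{12}
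$$

We work on this event and on the event of Theorem 1, applied with $\beta+1$. By (4), we may assume that $q\delta$ is smaller than any prescribed absolute constant, and that the error in Theorem 1 is at most $1/20$. The constant $c$ that bounds $\epsilon_0$ is also taken small. All constants in $O(\cdot)$ below are absolute.

*Thresholding.* Define $\|b\|_\star=\sup\{|\langle z,b\rangle|:z\in\Sigma_2,\ \|z\|\le1\}$. For every $b\in\mathbb C^L$ and $\gamma\in\mathbb C$,
$$
\|H(b)-\gamma u\|\le2\|b-\gamma u\|_\star. \tag{13}
$$
Indeed, $\|H(b)-b\|\le\|\gamma u-b\|$ implies
$$
\|H(b)-\gamma u\|^2\le2\operatorname{Re}\langle H(b)-\gamma u,\ b-\gamma u\rangle,
$$
and $H(b)-\gamma u$ belongs to $\Sigma_2$.

*Selection.* For any candidate $\omega$, let
$$
\gamma_\omega=\frac1{N'}\sum_{l\in\Lambda}\frac{\overline{\omega_l}\,\theta_l}{\|y_l\|}.
$$
By (10), $|\gamma_\omega|\le2$. By (12), the Cauchy–Schwarz inequality and $N\le36q^2N'$, we have $\|b_\omega-\gamma_\omega x\|_\star\le Cq\delta$. This holds for all unimodular $\omega$ at once, so it does not matter that the candidates depend on the data. From (13),
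$$
\|H(b_\omega)-\gamma_\omega u\|\le C(q\delta+\epsilon_0)\le\tfrac1{10}. \tag{14}
$$

Round the vector $\tau$ of Theorem 1 to the grid of Step 1, modulo $2\pi$. Each phase changes by at most $\pi/100$. Some candidate therefore lies within root mean square distance $1/10$ of $e^{\mathrm i\alpha}\theta$. For this candidate, (10) gives
$$
|\gamma_\omega|\ge1/\sqrt3-\sqrt2/10>0.4 .
$$
By (14), the selected vector $H(b_\omega)$ has norm at least $0.3$, and its component orthogonal to $u$ has norm at most $0.1$. The component of $z^{(0)}$ orthogonal to $u$ thus has norm at most $1/2$.

*The action of $Q$.* Let $z,z'\in\Sigma_2$. Polarizing (11) and using (12), we obtain
$$
\langle z',(I-Q)z\rangle=\lambda\langle z',x\rangle\langle x,z\rangle+O(\delta)\|z\|\|z'\|,\qquad
\lambda=\operatorname{avg}_l\|y_l\|^{-2}\in[\tfrac13,2]. \tag{15}
$$

We need a sharper estimate in the direction of the image. Since $(I-U_lU_l^*)y_l=0$,
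$$
\langle z',Qx\rangle=-\operatorname{avg}_l\sigma_l\langle A_lz',w_l\rangle+\operatorname{avg}_l\sigma_l\frac{\langle A_lz',y_l\rangle\langle y_l,w_l\rangle}{\|y_l\|^2}.
$$
By (10) and (12), this equals $\mu\langle z',x\rangle+O(\sigma_*\delta)\|z'\|$, where
$$
\mu=\operatorname{avg}_l\sigma_l\langle y_l,w_l\rangle/\|y_l\|^2=O(1).
$$
Moreover, (10) and (11) give $|\langle z',Q(u-x)\rangle|\le C\epsilon_0\|z'\|$. With $\epsilon=\epsilon_0+\sigma_*\delta$, it follows that
$$
\|(I-Q)u-(1-\mu)u\|_\star\le C\epsilon. \tag{16}
$$
Comparing (15) and (16) at $z=z'=u$ gives $|1-\mu-\lambda|\le C(\delta+\epsilon_0)$. In particular, $|1-\mu|\ge1/4$.

*Iteration.* Write $z^{(i)}=\gamma u+v^{(i)}$ with $v^{(i)}\perp u$, and suppose that $\|v^{(i)}\|\le1/2$. Then $v^{(i)}\in\Sigma_2$ and $|\langle x,v^{(i)}\rangle|\le2\epsilon_0\|v^{(i)}\|$. Apply (15) to $v^{(i)}$ and combine the result with (16) and (13):
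$$
\big\|H((I-Q)z^{(i)})-\gamma(1-\mu)u\big\|\le C\big(\epsilon+(\delta+\epsilon_0)\|v^{(i)}\|\big).
$$
The right side is at most $1/10$, whereas $|\gamma(1-\mu)|\ge1/5$. After normalization,
$$
\|v^{(i+1)}\|\le\tfrac12\|v^{(i)}\|+C\epsilon\le\tfrac12 .
$$
By induction, $\|v^{(i)}\|\le2^{-i-1}+C\epsilon$ for all $i$. The distance in (5) is at most $\sqrt2\,\|v^{(i)}\|+2\epsilon_0$, which proves (5).

If $\sigma=0$, the vectors $g_l$ and $y_l=A_lx$ do not depend on $h$. Hence neither do the events used in Appendix B and in Lemma 5. Finally, (10) gives $A_lx\ne0$. ∎

**Proof of Corollary 3.** The restriction of $x$ to some tile has norm at least $1/3$. Scale this restriction to unit norm and absorb the factor in the kernel. This leaves the phases $\theta_l$ unchanged. It multiplies $\nu$ by at most $9$ and $\sigma_*$ by at most $3$.

On a tile, the angles $2\pi j_1/n$ lie in an arc of length less than $2\pi/3$, and so do the angles $2\pi j_2/n$. The restriction therefore has $\kappa\ge\cos(\pi/3)=1/2$ with $q=1$. By Theorem 1, the pool contains a candidate within distance $1/10$ of $e^{\mathrm i\alpha}\theta$. The proof of Theorem 2 needs no other property of the candidates. ∎

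### C.2. Supplementary lemmas

Write $|z|_\Omega=N^{-1/2}\|F_\Omega D_z\|$. Comparison with the Frobenius norm, together with $\|F_\Omega\|=\sqrt L$, gives
$$
|z|_\Omega\le\min\big\{\|z\|,\ \sqrt{L/N}\,\|z\|_\infty\big\}. \tag{17}
$$

**Lemma 6.** *Let $z_{\mathsf c}$ denote the restriction of $z$ to a cell $\mathsf c$. Then $|z|_\Omega\le C\max_{\mathsf c}\|z_{\mathsf c}\|$.*

**Proof.** This is a form of the large sieve inequality. Let $P(y)=\sum_{l\in\Omega}a_le^{2\pi\mathrm i\,l\cdot y}$ with $\|a\|=1$. Identify the cells with rectangles that partition the unit torus. Their sides lie between $1/(2M)$ and $2/M$. The fundamental theorem of calculus, applied in each variable, gives
$$
\max_{\mathsf c}|P|^2\le CN\int_{\mathsf c}\Big(|P|^2+\frac{|\partial_1P|^2+|\partial_2P|^2}{M^2}+\frac{|\partial_1\partial_2P|^2}{M^4}\Big),
$$
where the maximum is over the points of the rectangle $\mathsf c$. By Parseval's identity, the right sides sum to at most $CN$. Therefore
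$$
\|D_z^*F_\Omega^*a\|^2=\sum_j|z_j|^2|P(j/n)|^2\le CN\max_{\mathsf c}\|z_{\mathsf c}\|^2. \qquad∎
$$

**Lemma 7.** *Let $\mathcal S=\{z\in\Sigma_4:\|z\|\le1\}$. In both sparsity models,*
$$
\int_0^1\sqrt{\log\mathcal N(\mathcal S,|\cdot|_\Omega,\varepsilon)}\,d\varepsilon\le C\big(\sqrt{s/N}\,\log^2L+\sqrt{\log L}\big).
$$

**Proof.** Choose a support and then a Euclidean net. By (17), this gives $\log\mathcal N\le Cs\log(L/\varepsilon)$. The range $\varepsilon\le N^{-1/2}$ therefore contributes at most $C\sqrt{s\log L/N}$. For larger $\varepsilon$, it suffices to show that
$$
\log\mathcal N\le C\Big(\frac{s\log^2L}{N\varepsilon^2}+\log L\Big). \tag{18}
$$

In the local model, discard the cells with $\|z_{\mathsf c}\|\le c\varepsilon$. By Lemma 6, the resulting error is at most $\varepsilon/2$. At most $Cr/\varepsilon^2$ nonzero coefficients remain, and $r\le4s/N$. A Euclidean net for such vectors gives (18).

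In the global model we use Maurey's argument. Every $z\in\mathcal S$ is the mean of a random vector that is either zero or equal to $\sqrt{8s}$ times a basis vector times one of $\pm1,\pm\mathrm i$. By Hoeffding's inequality, some average of $J$ such vectors lies within $C\sqrt{s\log L/(LJ)}$ of $z$ in the maximum norm. By (17), it is enough to take $J=\lceil Cs\log L/(N\varepsilon^2)\rceil$. There are at most $(4L+1)^J$ such averages, which gives (18). ∎

**Proof of Lemma 5.** Let $\delta_0=\sqrt{(s\log^4L+N\log L)/(KN)}$ and $p=(\beta+3)\log L$. The assumption $\delta\le1$ ensures that $K\ge C_\beta\log L$. Each squared norm in (10) is an average of $K$ independent subexponential variables. So (10) follows from Bernstein's inequality and a union bound.

Stack the masks into one vector $\phi$, and define
$$
B_z=(KN)^{-1/2}\,I_K\otimes F_\Omega D_z .
$$
Up to the order of the coordinates, $B_z\phi=N^{-1/2}(A_lz)_{l\in\Omega}$. We have $\|B_z\|_F=\|z\|$ and $\|B_z\|=|z|_\Omega/\sqrt K$. For the family $\{B_z:z\in\mathcal S\}$, Lemma 7 and (17) give
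$$
\Gamma\le C\delta_0,\qquad d_F\le1,\qquad d\le K^{-1/2}.
$$
The second part of Proposition B and Markov's inequality now give (11).

Next, let $v_l\in\mathbb C^K$, $l\in\Omega$, be random vectors independent of $\phi$, and put $R=\max_l\|v_l\|$. We can write
$$
N^{-1/2}\big(\langle v_l,A_lz\rangle\big)_{l\in\Omega}=VB_z\phi,
$$
where $V$ is block diagonal with blocks $v_l^*$. Thus $\|V\|=R$. Also,
$$
\|VB_z\|_F^2=\frac{\|z\|^2}{KN}\sum_l\|v_l\|^2\le\frac{R^2\|z\|^2}{K}.
$$
Apply the first part of Proposition B conditionally on the $v_l$, and then integrate:
$$
\Big\|\sup_{z\in\mathcal S}\big(\operatorname{avg}_l|\langle v_l,A_lz\rangle|^2\big)^{1/2}\Big\|_{L^p}\le C_\beta\,\delta_0\,\|R\|_{L^p}. \tag{19}
$$

We use (19) twice. The first choice is $v_l=w_l$. The second is $v_l=A_l'x$, where $A_l'$ is built from an independent copy of the masks. In both cases, Bernstein's inequality and $\log N\le p\le K$ give $\|R\|_{L^p}\le C$.

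The first choice yields the first bound in (12), by Markov's inequality. For the second bound, note that $\langle A_lx,A_lz\rangle$ is a quadratic form in $\phi$ with mean $\langle x,z\rangle$, and that its decoupled version is $\langle A_l'x,A_lz\rangle$. Proposition C and (19) give
$$
\Big\|\sup_{z\in\mathcal S}\big(\operatorname{avg}_l|\langle A_lx,A_lz\rangle-\langle x,z\rangle|^2\big)^{1/2}\Big\|_{L^p}\le C_\beta\,\delta_0 .
$$
Since $y_l=A_lx+\sigma_lw_l$ and $|\sigma_l|\le1$, Markov's inequality and the triangle inequality complete the proof of (12). ∎

## Appendix D. Proof of the result in Section 3.3

**Proof of Theorem 4.** Let
$$
\mathsf W=\{M(b_1,b_2):1\le b_1,b_2\le\lfloor n/(2M)\rfloor-1\}.
$$
The boxes $\Omega\pm\omega$, $\omega\in\mathsf W$, are pairwise disjoint modulo $n$. Put $s'=s/2$. The assumption on $L$ gives $|\mathsf W|\ge s'^2$.

Choose a uniformly random set $S\subseteq\mathsf W$ of size $s'$, and set
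$$
x_j=\sqrt{\frac2{Ls'}}\ \sum_{\omega\in S}\cos(2\pi\,\omega\cdot j/n).
$$
This image has unit norm and $s$ nonzero Fourier coefficients. Independently, let $\widehat h(l)=\theta_l$ on $\Omega$. Here $\theta_0$ is a random sign, and the other phases are uniform and independent subject to $\theta_{-l}=\overline{\theta_l}$.

Let $x'$ be the image associated with another set $S'$. Disjointness of the boxes gives
$$
(F_\Omega D_x)(F_\Omega D_{x'})^*=\varrho I,\qquad\varrho=|S\cap S'|/s'. \tag{20}
$$
Taking $S'=S$ shows that $\nu=1$ and that $\widehat\rho$ vanishes on $(\Omega-\Omega)\setminus\{0\}$. This proves the first assertion.

The conjugate-symmetric sequences on $\Omega$ form a real Euclidean space of dimension $N$. In this space we can write all the measurements as $Y=B\phi$, where $B$ is a real matrix determined by $(x,h)$. By (20), $B$ has orthonormal rows. Under $\mathbb P_0$, therefore, $Y$ and $\phi$ are independent standard normal vectors. If $B'$ comes from an independent pair $(x',h')$, the eigenvalues of $BB'^{\mathsf T}$ are $\varrho\,\theta_l\overline{\theta_l'}$ for $l\in\Omega$, each repeated $K$ times.

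Expand $f$ in products $\mathrm{He}_a(Y)\mathrm{He}_b(\phi)$ of normalized Hermite polynomials. These are orthonormal under $\mathbb P_0$. For fixed $B$, the expectation of $\mathrm{He}_a(B\phi)\mathrm{He}_b(\phi)$ vanishes unless $|a|=|b|$. For $|a|=|b|=d$, these expectations are the entries of the symmetric power $\operatorname{Sym}^dB$. The Cauchy–Schwarz inequality now gives
$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|^2\le\operatorname{Var}_{\mathbb P_0}f\sum_{1\le d\le\Delta/2}c_d,\qquad
c_d=\mathbb E\operatorname{tr}\operatorname{Sym}^d(BB'^{\mathsf T}). \tag{21}
$$
As formal power series in $u$,
$$
\sum_{d\ge0}c_du^d=\mathbb E\det(I-uBB'^{\mathsf T})^{-1}=\mathbb E\prod_{l\in\Omega}(1-u\varrho\,\theta_l\overline{\theta_l'})^{-K}.
$$

Average first over the phases. Each pair $\pm l\ne0$ contributes the factor $\sum_j\binom{K+j-1}{j}^2(u\varrho)^{2j}$. The frequency $l=0$ contributes $\sum_j\binom{K+2j-1}{2j}(u\varrho)^{2j}$. There are at most $N$ factors, and each is dominated coefficientwise by $(1-K^2\varrho^2u^2)^{-1}$. Hence $c_d=0$ for odd $d$, and
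$$
c_{2j}\le(NK^2)^j\,\mathbb E\varrho^{2j}.
$$

The $b$th factorial moment of $|S\cap S'|$ is at most $(s'^2/|\mathsf W|)^b\le1$. Its moment of order $2j$ is therefore at most the number of partitions of a set with $2j$ elements, which is at most $(2j)^{2j}$. For $2j\le\Delta/2$, this gives
$$
c_{2j}\le\big(\Delta K\sqrt N/s\big)^{2j}.
$$
Summing this geometric series in (21) proves the second assertion. ∎

## References

1. S. Bahmani and J. Romberg, *Lifting for blind deconvolution in random mask imaging: identifiability and convex relaxation*, SIAM J. Imaging Sci., 2015. arXiv:1501.00046.
2. S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, *Simultaneously structured models with application to sparse and low-rank matrices*, IEEE Trans. Inform. Theory, 2015.
3. G. Tang and B. Recht, *Convex blind deconvolution with random masks*, Computational Optical Sensing and Imaging, 2014.
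4. S. Ling and T. Strohmer, *Self-calibration and bilinear inverse problems via linear least squares*, SIAM J. Imaging Sci., 2018. arXiv:1611.04196.
5. S. Bahmani and J. Romberg, *Compressive deconvolution in random mask imaging*, IEEE Trans. Comput. Imaging, 2015. arXiv:1412.7890.
6. K. Lee, Y. Li, M. Junge and Y. Bresler, *Blind recovery of sparse signals from subsampled convolution*, IEEE Trans. Inform. Theory, 2017. arXiv:1511.06149.
7. A. Aghasi, A. Ahmed, P. Hand and B. Joshi, *Bilinear compressed sensing under known signs via convex programming*, arXiv:1906.11636.
8. Y. Li, K. Lee and Y. Bresler, *Blind gain and phase calibration via sparse spectral methods*, IEEE Trans. Inform. Theory, 2019. arXiv:1712.00111.
9. X.-T. Yuan and T. Zhang, *Truncated power method for sparse eigenvalue problems*, J. Mach. Learn. Res., 2013.
10. A. Paulraj and T. Kailath, *Direction of arrival estimation by eigenstructure methods with unknown sensor gain and phase*, Proc. ICASSP, 1985.
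11. Y. C. Eldar, W. Liao and S. Tang, *Sensor calibration for off-the-grid spectral estimation*, Appl. Comput. Harmon. Anal., 2020. arXiv:1707.03378.
12. K. T. Knox and B. J. Thompson, *Recovery of images from atmospherically degraded short-exposure photographs*, Astrophys. J., 1974.
13. H. Lee et al., *High-throughput volumetric adaptive optical imaging using compressed time-reversal matrix*, Light Sci. Appl., 2022.
14. D. L. Fried, *Least-square fitting a wave-front distortion estimate to an array of phase-difference measurements*, J. Opt. Soc. Amer., 1977.
15. D. Kunisky, A. S. Wein and A. S. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.
16. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
17. F. Krahmer, S. Mendelson and H. Rauhut, *Suprema of chaos processes and the restricted isometry property*, Comm. Pure Appl. Math., 2014.
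18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
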